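# A Short Proof of the Lower Bound on the Information Complexity of Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Why must a proper and consistent learner reveal information about its sample? Nachum, Shafer and Yehudayoff showed that for the product of $d$ threshold classes, which has VC dimension $d$, every such learner reveals $\Omega\big(d\log\log\frac{|\mathcal X|}{d}\big)$ bits on some realizable distribution. Their proof combines an inductive bound for one threshold, a minimax theorem and a direct sum theorem. We give a short proof for the same class that uses only a symmetry between two examples and Fano's inequality. It has explicit constants and applies to every sample size $m\ge\max\{d,2\}$, whereas the original proof uses at least $2d^2$ examples.

## 1 Introduction

One way to measure how much a learning algorithm $A$ compresses its training sample $S$ is the mutual information $\mathrm I(S;A(S))$. When this quantity is small relative to the sample size, the algorithm generalizes (Xu and Raginsky, 2017; Bassily et al., 2018). One may hope that every class of small VC dimension has a learner for which it is small.

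For proper and consistent learners this is false. Write $\mathsf{IC}_m(\mathcal H)$ for the information that the best such learner for $\mathcal H$ reveals about $m$ examples, under the worst realizable distribution. Let $\mathsf{IC}(\mathcal H)=\sup_m\mathsf{IC}_m(\mathcal H)$. The main theorem of Nachum, Shafer and Yehudayoff (2018) provides, for $k=d2^n$, a class of VC dimension $d$ on $k$ points with $\mathsf{IC}=\Omega(d\log n)$. Their class is $\mathcal T_{n,d}$, the product of $d$ threshold classes on $2^n$ points each. We prove their theorem in the following form.

**Theorem 1 (Lower bound for VC classes).** *Let $n,d\ge1$ and $k=d2^n$. The class $\mathcal T_{n,d}\subseteq\{0,1\}^{[k]}$ has VC dimension $d$, and for every $m\ge\max\{d,2\}$,*
$$\mathsf{IC}_m(\mathcal T_{n,d})\ \ge\ \frac{d}{22}\,(\log n-3).$$
*In particular, $\mathsf{IC}(\mathcal T_{n,d})=\Omega(d\log n)=\Omega(d\log\log(k/d))$.*

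The whole proof is in Sections 3–5. The appendix proves two complements that it does not need: a bound with no additive term, and a bound of the largest possible order $d\log(k/d)$ for a different class when $d\ge2$.

### Related work

**The original proof.** Bassily et al. (2018) proved a bound of $\Omega(\log n/m^2)$ for $d=1$. By induction on a matrix of output distributions, they find an example with many possible partners that the learner's output tends to distinguish. Nachum et al. (2018) removed the loss in $m$ by permuting the sample. In both papers the hard distribution depends on the learner. To combine $d$ copies, Nachum et al. therefore extend the bound to random sample sizes, apply Sion's minimax theorem to distributions over distributions, and prove two direct sum theorems, the second using a concentration bound.

We keep the shape of their distribution: a frequent uninformative example, a rare fixed example, and a rare random partner. We also keep their idea of choosing the distribution at random. What is new is an explicit choice under which the fixed example and its partner are exchangeable. It makes all the steps listed above unnecessary.

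**Other information lower bounds.** Livni and Moran (2020) treat improper learners for thresholds, with a slower rate of growth. Brown et al. (2021) prove larger bounds under a different assumption, that the learner has nearly optimal accuracy. They add up information over subpopulations that are sampled exactly once, and our sum over good blocks is the same kind of accounting. Haghifam et al. (2021) derive information bounds for proper learners from sample complexity bounds of Bousquet et al. (2020). These concern a quantity that is at most $m$ bits, so it stays bounded when $m$ is fixed and the domain grows.

**Differential privacy.** In their lower bound for the interior point problem, Bun et al. (2015) extract information from the length of the prefix that the output shares with a random reference point. Our use of the logarithm of a distance is an arithmetic version of that idea.

### Proof Outline

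In Section 3 we consider two oppositely labeled points at distance $2^j$. A threshold between them is at distance at least $2^{j-1}$ from one of them. That point and the threshold together determine $j$.

In Section 4 we hide a random labeled point, the *anchor*, in each block of the domain. A constant fraction of the blocks, on average, receive exactly two examples: the anchor, and a partner at a random distance $2^j$. The learner cannot tell which is which. So about half the time, its output reveals $j$ to someone who knows the anchor.

There are $n$ possible values of $j$. In Section 5, Fano's inequality gives about $\frac12\log n$ bits for each such block.

## 2 Preliminaries

**Standard notation.** We write $[m]=\{1,\dots,m\}$. Logarithms are in base 2.

**Information theory.** We use the chain rule, the data processing inequality, subadditivity of entropy, and Fano's inequality (see Cover and Thomas, 2006). The last states that if $X$ takes at most $n$ values, and some function of $Y$ equals $X$ with probability at least $\alpha$, then
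$$\mathrm H(X\mid Y)\le 1+(1-\alpha)\log n .$$

**Learning theory.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, with $\mathcal X$ finite. A set of points is *shattered* if $\mathcal H$ induces all labelings of it. The *VC dimension* is the largest size of a shattered set. A distribution on labeled examples is *realizable* if some member of $\mathcal H$ agrees with every example in its support, and $\Delta_{\mathcal H}$ is the set of such distributions. A possibly randomized learner is *proper and consistent* if, on every sample labeled by a member of $\mathcal H$, it outputs a member of $\mathcal H$ that agrees with the sample.

**Information complexity.** With $A$ ranging over proper and consistent learners,
$$\mathsf{IC}_m(\mathcal H)=\inf_A\ \sup_{p\in\Delta_{\mathcal H}}\ \underset{S\sim p^m}{\mathrm I}(S;A(S)).$$

**Products of thresholds.** Divide the $k=d2^n$ points into $d$ *blocks*, each a copy of $\{0,\dots,2^n-1\}$. A member of $\mathcal T_{n,d}$ is a vector $h=(h_1,\dots,h_d)$ of *thresholds* $h_i\in\{-\frac12,\frac12,\dots,2^n-\frac12\}$. It labels point $x$ of block $i$ by 1 exactly when $x>h_i$. A set with one point from each block is shattered, while two points $x<x'$ of one block never receive the labels $1,0$. Hence the VC dimension is $d$.

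## 3 The Two-Point Lemma for Thresholds

We first work inside one block. Let $Z=\{1,\dots,2^n-1\}\times\{0,1\}$ be the set of labeled points other than 0. A *scale* is an element of $\{0,\dots,n-1\}$. For $z=(x,y)$, define its *partner* at scale $j$ by
$$\pi_j(z)=\begin{cases}(x+2^j,\,1)& y=0,\\ (x-2^j,\,0)& y=1.\end{cases}$$
Given $z$ and a threshold $\theta$, our *guess* for the scale is
$$g(z,\theta)=\lfloor\log|x-\theta|\rfloor+1 .$$

**Lemma 2 (Two points).**

1. *$\pi_j(\pi_j(z))=z$.*
2. *If $z\in Z$ and the scale $j$ are uniform and independent, then $\Pr[\pi_j(z)\in Z]=1-\frac1n$.*
3. *If a threshold $\theta$ agrees with both $z$ and $\pi_j(z)$, then $g(z,\theta)=j$ or $g(\pi_j(z),\theta)=j$.*

**Proof.** Part 1 is immediate. For part 2, fix $j$ and the label. Exactly $2^j$ of the $2^n-1$ points have their partner outside $Z$, and
$$\frac1n\sum_{j=0}^{n-1}\frac{2^j}{2^n-1}=\frac1n.$$
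For part 3, the threshold lies strictly between the two points. Its distances to them are positive and sum to $2^j$, so the larger one lies in $[2^{j-1},2^j)$. ∎

## 4 The Hard Distribution

Fix $m\ge\max\{d,2\}$. For a vector of *anchors* $v=(v_1,\dots,v_d)\in Z^d$, define a distribution $p_v$ on examples as follows. Draw a uniform *ticket*
$$(i,c,j)\in[m]\times\{\text{anchor},\text{partner}\}\times\{0,\dots,n-1\}.$$

- If $i\le d$ and $c=\text{anchor}$, output $v_i$ in block $i$.
- If $i\le d$, $c=\text{partner}$ and $\pi_j(v_i)\in Z$, output $\pi_j(v_i)$ in block $i$.
- Otherwise output the *filler*, which is point 0 of block 1 with label 0.

This distribution is realizable. If $v_i=(x,y)$, the threshold $x+\frac12-y$ agrees with $v_i$ and all its partners, and it labels the point 0 by 0.

Let $A$ be any proper and consistent learner. Choose $V\in Z^d$ uniformly, and independently choose a sequence $T$ of $m$ independent uniform tickets. Let $S$ be the resulting sample and let $h=A(S)$. Given $V=v$, the sample has distribution $p_v^m$.

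Call a block $i\in[d]$ *good* if exactly two tickets have first coordinate $i$, one an anchor ticket and one a partner ticket. In that case let $J_i$ be the scale on the partner ticket. The set $G$ of good blocks satisfies
$$\mathbb E|G|=d\cdot\frac{m(m-1)}{(2m)^2}\Big(1-\frac1m\Big)^{m-2}=\frac d4\Big(1-\frac1m\Big)^{m-1}\ge\frac d{4e}.\tag{1}$$
The set $G$ depends only on the first two coordinates of the tickets. So, given $G=B$, the anchors and the scales $J_B=(J_i)_{i\in B}$ are all uniform and independent.

**Lemma 3 (The swap).** *For every possible value $B$ of $G$ and every $i\in B$,*
$$\Pr\big[g(V_i,h_i)=J_i\ \big|\ G=B\big]\ \ge\ \alpha:=\frac12\Big(1-\frac1n\Big).$$

**Proof.** It suffices to prove this for each fixed value of the coins of $A$, so assume that $h$ is a function of $S$. Write $z=V_i$ and $z'=\pi_{J_i}(z)$. Let $E$ be the set of outcomes $(V,T)$ in which $G=B$ and $z'\in Z$. By Lemma 2(2), $\Pr[E\mid G=B]=1-\frac1n$.

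Given an outcome in $E$, replace the anchor $z$ of block $i$ by $z'$, and exchange the positions of the two tickets with first coordinate $i$. This preserves $G$ and $J_i$, and by Lemma 2(1) it is an involution of $E$.

It also preserves the ordered sample $S$. The position that produced $z'$ now produces the new anchor, which is $z'$. The position that produced $z$ now produces $\pi_{J_i}(z')=z$. No other position uses this anchor. Hence $h$ is preserved too.

The threshold $h_i$ agrees with $z$ and $z'$, because both occur in $S$. By Lemma 2(3), the guess is correct in the given outcome or in its image. All outcomes are equally likely, so the guess is correct with probability at least $\frac12$ given $E$. ∎

## 5 The Lower Bound for VC Classes

**Proof of Theorem 1.** We may assume that $\log n>3$. For every possible value $B$ of $G$,
$$
\begin{aligned}
\mathrm I(T;h\mid V,G=B)
&\overset{(a)}{\ge}\mathrm I(J_B;h\mid V,G=B)\\
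&\overset{(b)}{\ge}\sum_{i\in B}\Big(\log n-\mathrm H(J_i\mid V,h,G=B)\Big)\\
&\overset{(c)}{\ge}|B|\,(\alpha\log n-1),
\end{aligned}
$$
for these reasons:

(a) $J_B$ is a function of $T$.

(b) $\mathrm H(J_B\mid V,G=B)=|B|\log n$, and entropy is subadditive.

(c) Fano's inequality applies to the guess of Lemma 3.

Since $\log n\le n$, we have $\alpha\log n-1\ge\frac12(\log n-3)$. The output $h$ depends on $(V,T)$ only through $S$, and $G$ is a function of $T$. Data processing, the chain rule and (1) therefore give
$$\mathrm I(S;h\mid V)\ \ge\ \mathrm I(T;h\mid V)\ \ge\ \mathrm I(T;h\mid V,G)\ \ge\ \mathbb E|G|\,(\alpha\log n-1)\ \ge\ \frac d{8e}(\log n-3).$$
The left side is the average over $v$ of $\mathrm I_{S\sim p_v^m}(S;A(S))$, so some realizable distribution $p_v$ attains at least this value. As $A$ was arbitrary and $8e<22$, the theorem follows. ∎

## 6 Discussion and Directions for Further Work

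The proof bypasses the direct sum theorems of Nachum et al. (2018) for general classes, and does not reprove them. The uniform choice of $V$ is an explicit substitute for the distribution over distributions that they obtain by minimax.

The additive term in Theorem 1 matters only for bounded $n$, and it can be removed.

**Claim 4.** *For all $n,d\ge1$ and $m\ge\max\{d,2\}$, we have $\mathsf{IC}_m(\mathcal T_{n,d})\ge\frac1{46}\,d\log n$.*

Nachum et al. ask whether their lower bound is sharp. As a bound on the worst class of VC dimension $d\ge2$ it is not, as the calculation of Section 5 shows when thresholds are replaced by lines. Lines over a finite field were used for lower bounds in private learning by Feldman and Xiao (2014).

**Theorem 5 (Lower bound for lines).** *For $d,n\ge2$ there is a class $\mathcal L_{n,d}$ of VC dimension $d$ on $k=d2^n$ points such that, for every $m\ge d$,*
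$$\mathsf{IC}_m(\mathcal L_{n,d})\ \ge\ \frac{\lfloor d/2\rfloor}{e}\,\big(\lfloor n/2\rfloor-2\big).$$

This order is the largest possible. A class of VC dimension $d$ on $k$ points has at most $(ek/d)^d$ members (Sauer, 1972), so a proper learner reveals at most $d(n+\log e)$ bits. We do not know whether a class of VC dimension 1 can exceed the order $\log\log k$ while $m$ stays fixed.

## Appendix A. Proofs for Section 6

### A.1 Small Domains

**Proof of Claim 4.** We use the classical argument that the label of an unseen point cannot be predicted. Choose $V\in\{0,1\}^d$ uniformly. For each $i\in[d]$, let $p_V$ give mass $\frac1m$ to point 1 of block $i$ with label $V_i$. Give the remaining mass to the filler. This distribution is realizable.

Let $h=A(S)$ with $S\sim p_V^m$, and let $\varepsilon$ be the error of $h$ under $p_V$. Each of the $d$ points is absent from $S$ with probability $(1-\frac1m)^m\ge\frac14$. Given that it is absent, $h$ mislabels it with probability $\frac12$. Hence $\mathbb E\,\varepsilon\ge\frac d{8m}$.

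Given $V$ and $h$, consistency confines $S$ to a set of $p_V^m$-measure $(1-\varepsilon)^m$. The Kullback–Leibler divergence of its conditional distribution from $p_V^m$ is therefore at least $-m\log(1-\varepsilon)\ge m\varepsilon$. Averaging gives $\mathrm I(S;h\mid V)\ge d/8$.

Thus $24\,\mathsf{IC}_m(\mathcal T_{n,d})\ge3d$. Adding $22\,\mathsf{IC}_m(\mathcal T_{n,d})\ge d(\log n-3)$ proves the claim. ∎

### A.2 Lower Bound for Lines

**Proof of Theorem 5.** Let $r=\lfloor d/2\rfloor$ and $q=2^{\lfloor n/2\rfloor}$. Place $r$ disjoint copies of the plane $\mathbb F_q^2$ in the domain, and call them blocks. A member of $\mathcal L_{n,d}$ chooses a nonvertical line in each block and is the indicator of that line there. At least four points lie outside the blocks. They are always labeled 0, except that for odd $d$ one of them may take either label. An always-zero point serves as the filler.

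In one block, two points with different first coordinates are shattered. No three points are shattered, because two positive points determine the line. The choices in different blocks are unrestricted, so the VC dimension is $2r+(d-2r)=d$.

Choose independent uniform nonvertical lines $V=(V_1,\dots,V_r)$. A ticket is now a uniform pair $(i,j)\in[m]\times\mathbb F_q$. If $i\le r$, it produces the point of $V_i$ with first coordinate $j$, labeled 1. Otherwise it produces the filler. Call block $i$ good if exactly one ticket has first coordinate $i$, and write that ticket as $(i,J_i)$. Then
$$\mathbb E|G|=r\Big(1-\frac1m\Big)^{m-1}\ge \frac re.$$
Given $G=B$, the lines and the variables $(J_i)_{i\in B}$ are again uniform and independent.

Given the tickets and the sample, the slope of $V_i$ in a good block is still uniform. So the learner's line $h_i$ differs from $V_i$ with probability $1-\frac1q$. When it does, the two lines meet exactly at the sampled point, and hence determine $J_i$.

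The calculation of Section 5, with $q$ in place of $n$ and $\alpha=1-\frac1q$, now gives
$$\mathrm I(S;h\mid V)\ \ge\ \mathbb E|G|\,\Big(\big(1-\tfrac1q\big)\log q-1\Big)\ \ge\ \frac re\,(\log q-2)$$
for $q\ge4$. For $q=2$ the asserted bound is negative, so it holds trivially. ∎
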